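\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CI}{\mathcal{C}_{\rm I}}
\newcommand{\kd}{k_{\rm d}}
\newcommand{\kb}{k_{\rm b}}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\e}{{\rm e}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}

\title{\LARGE \bf
The Optimal Order of Reduced Models for Safety-Critical Control \\ of Detectable Analytic Systems with Bounded Inputs
}
\author{Claude}
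\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Safety-critical controllers for complex systems rely on reduced order models, and their guarantees depend on the discrepancy between model and system.
This paper determines how many states a model needs, in the worst case, to make that discrepancy small.
We consider analytic systems that are affine in $m$ bounded inputs and exponentially detectable from a fixed number of coordinates on a bounded operating region.
For each such system we construct a smooth model whose discrepancy decays to any prescribed level $B$, under all measurable inputs, and whose order is at most
${\exp\big((1+o(1))\sqrt{2\ln(m+1)\ln(1/B)}\big)}$ as ${B \to 0}$.
For fixed analyticity and detectability constants, this bound does not depend on the dimension of the system.
It is optimal, including the constant in the exponent: for certain contracting bilinear systems, no continuous reduced state of substantially lower order can predict the motion with accuracy $B$.
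Given a Lipschitz backup controller and backup set, and after an initial transient, the model yields an explicit safety filter that respects the input bounds, is never infeasible, and intervenes only where the backup margin of the full order system is $O(B)$.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Robots and other autonomous systems have far more states than their high-level controllers take into account.
A few bounded commands, such as speed and yaw rate, are computed from a reduced order model (ROM), and a tracking controller executes them on the full order system (FOS).
Whatever the ROM leaves out must be paid for with a safety margin.
A richer ROM should need a smaller margin, but this is useful only if the ROM does not have to become as large as the FOS.

This paper studies that tradeoff for safety-critical control with {\em control barrier functions}~\cite{ames2017}.
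Under input constraints, the {\em backup set method}~\cite{gurriet2020, chen2021} certifies a state by predicting a maneuver that leads from it to a known invariant set.
Molnar and Ames~\cite{molnar2023} made these predictions with a ROM.
They assumed that the discrepancy between ROM and FOS decays exponentially to a residual level, and showed that a controller satisfying their robust constraints keeps the FOS near the safe set.
The ROM and its discrepancy bound were taken as given, and the feasibility of the constraints was left open.
Later work has treated model error through prediction tubes~\cite{vanwijk2024, pabon2026}, relations between control layers~\cite{cohen2024, ames2026}, time scale separation~\cite{digregorio2026}, and selection among candidate orders~\cite{asadi2026}.
These methods turn the error of a given ROM into a safety guarantee.
They leave open how small the error can be made, and at what order.

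For linear systems and linear reduction, this question is governed by Hankel singular values, which are Kolmogorov widths~\cite{unger2019}.
For nonlinear systems, there are width estimates for reachable sets~\cite{zuyev2024} and finite-horizon entropy estimates that are polynomial in the inverse accuracy~\cite{shirikyan2008}.
High-order approximations follow from truncating the Chen--Fliess series~\cite{fliess1981} on short time steps~\cite{grune2001}, and such expansions have been compressed by random projections~\cite{cuchiero2022}.
To our knowledge, the optimal order of a nonlinear ROM has not been determined in this literature for analytic systems with bounded inputs.

We consider FOSs that are affine in $m$ bounded commands, and that are analytic and exponentially detectable on a bounded operating region.
We show that the worst-case order $n_*(B)$ needed for accuracy $B$ satisfies:
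\begin{equation}
    \ln n_*(B) \sim \sqrt{2 \ln(m+1) \ln(1/B)}, \quad B \to 0.
\label{eq:law}
\end{equation}
Thus the order grows more slowly than any power of $1/B$, and its leading behavior is set by the number of commands alone.
The result has three parts.
First, we construct smooth ROMs of this order for which the discrepancy assumption of~\cite{molnar2023} holds under every command signal, with no time scale separation (Theorem~\ref{thm:ROM}).
Second, we show that after a transient these ROMs reproduce the safety margins of the FOS up to $O(B)$, which gives a safe controller without slack variables (Theorem~\ref{thm:safety}).
Third, we prove the matching lower bound for all continuous reduced states, provided that the constants of the class admit a simple contracting example (Theorem~\ref{thm:optimal}).

The main new ingredients are two matching estimates on the information carried by the iterated integrals of a bounded signal (Lemmas~\ref{lem:classes} and~\ref{lem:rich}).
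The other steps adapt known ideas.
We pass to infinite horizons as in the theory of exponential attractors~\cite{eden1994}, turn coverings into Lipschitz maps by random projection and extension as in~\cite{cohen2022}, and use the Borsuk--Ulam theorem as in~\cite{devore1989}.
The safety filter uses the blending rule of~\cite{singletary2022}.

\section{MODEL REDUCTION UNDER INPUT CONSTRAINTS}
\label{sec:reduction}

Let a FOS with state ${X \in \R^N}$ be driven by a tracking controller $K$ that receives the command ${u \in \U}$:
\begin{equation}
    \dot{X} = F(X) + G(X) K(X,u).
\end{equation}
The set ${\U \subset \R^m}$, ${m \geq 1}$, is compact and convex with nonempty interior, and $K$ is affine in $u$.
Command signals are arbitrary measurable functions with values in $\U$.

We write ${b = m+1}$ throughout.
Let ${v_0, \ldots, v_m \in \U}$ span a simplex of maximal volume, and let ${a_0(u), \ldots, a_m(u)}$ be the barycentric coordinates of $u$.
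Replacing $v_i$ by $u$ multiplies the volume by $|a_i(u)|$, so ${|a_i(u)| \leq 1}$ on $\U$.
The FOS becomes:
\begin{equation}
    \dot{X} = \sum_{i=0}^{m} a_i(u) F_i(X),
\label{eq:FOS}
\end{equation}
where $F_i$ is the vector field under the command $v_i$.
We take each $F_i$ to be locally Lipschitz, with solutions of~(\ref{eq:FOS}) defined for all ${t \geq 0}$.
Unmarked norms $\|\cdot\|$ are Euclidean.

A ROM consists of a reduced state ${x = P(X) \in \R^n}$ and dynamics ${\dot{x} = f(x) + g(x) u}$.
Its {\em order} is $n$, and its {\em discrepancy} is:
\begin{equation}
    d = \nabla P(X) \dot{X} - f(P(X)) - g(P(X)) u.
\end{equation}

\subsection{Detectable Analytic Systems}

Fix a nonempty operating region ${\X \subset \R^N}$, and let ${y \in \R^{n_0}}$ consist of the first $n_0$ coordinates of $X$.
We make two assumptions, with constants ${M \geq 1}$ and ${\lambda > 0}$.

\begin{assumption} \label{as:analytic}
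The diameter of $\X$ is at most $M$.
Each $F_i$ extends holomorphically to ${\{Z \in \mathbb{C}^N : {\rm dist}(Z,\X) < 1\}}$, and ${\|F_i\| \leq M}$ there.
\end{assumption}

\begin{assumption} \label{as:detectable}
Any two solutions $X$, $X'$ that have the same command and stay within distance $1/2$ of $\X$ on $[0,t]$ satisfy:
\begin{align}
\begin{split}
    \|X(t) - X'(t)\| & \leq M \e^{-\lambda t} \|X(0) - X'(0)\| \\
    & \quad + M \max_{\theta \in [0,t]} \|y(\theta) - y'(\theta)\|.
\end{split}
\end{align}
\end{assumption}

The radius $1$ is a choice of units.
Assumption~\ref{as:detectable} is an exponential form of incremental detectability~\cite{sontag1997}, and it does not require the FOS to be stable.
We denote by $\F$ the class of all FOSs, of any dimension $N$, that satisfy both assumptions with given ${(\U, n_0, M, \lambda)}$.
The letter $C$ denotes constants that depend only on these four data and may change from line to line.

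\begin{example}[Mobile robot] \label{ex:robot}
Let ${X = (y,z)}$, where $y$ holds the planar position and the sine and cosine of the heading, and $z$ holds the velocities and all actuator, flexible and controller states.
Suppose that the tracking controller makes the $z$-dynamics contracting at rate $\lambda$, and that these dynamics are $L_y$-Lipschitz in $y$.
Then:
\begin{equation}
    \tfrac{\rm d}{{\rm d}t} \|z - z'\| \leq -\lambda \|z - z'\| + L_y \|y - y'\|,
\end{equation}
so Assumption~\ref{as:detectable} holds with ${M \geq 1 + L_y/\lambda}$, however many states $z$ has.
Note that Assumption~\ref{as:analytic} excludes impacts and nonsmooth tracking controllers.
\end{example}

A low order model cannot represent every initial state in $\X$, but it only needs the states that occur during operation.
Let $\X_t$ be the set of endpoints $X(t)$ of solutions that stay in $\X$ on $[0,t]$, and let ${\X_\infty = \bigcap_{t \geq 0} \X_t}$.
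These sets shrink as $t$ grows, and a solution that starts in $\X_t$ remains there as long as it stays in $\X$.
The set $\X_\infty$ contains all states that are reachable within $\X$ from an equilibrium or a periodic motion in $\X$.

\subsection{Signatures of Bounded Commands}

Commands act on~(\ref{eq:FOS}) through their iterated integrals.
For a command $u$ on a time interval $I$ and a word ${w = w_1 \ldots w_p}$ of length ${|w| = p}$ in the letters ${0, \ldots, m}$, let:
\begin{equation}
    S_w(u) = \int_{t_1 < \cdots < t_p} \prod_{l=1}^{p} a_{w_l}(u(t_l)) \, {\rm d}t_1 \cdots {\rm d}t_p,
\end{equation}
with ${t_l \in I}$ and ${S_\emptyset = 1}$.
The {\em signature} of $u$ is the series ${S(u) = \sum_w S_w(u) \xi_w}$, where ${\xi_w = \xi_{w_1} \cdots \xi_{w_p}}$ and ${\xi_0, \ldots, \xi_m}$ are noncommuting variables.
Concatenating commands multiplies their signatures (Chen's identity, see~\cite{reutenauer1993}), and holding $v_i$ for time $t$ has signature $\exp(t \xi_i)$.
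The input bounds give:
\begin{equation}
    |S_w(u)| \leq |I|^p / p!.
\label{eq:factorial}
\end{equation}

\begin{lemma} \label{lem:classes}
{\itshape
For ${\tau > 0}$ and an integer ${j \geq 2}$, the commands on $[0,\tau]$ can be divided into at most $\exp(C j^3 b^j)$ classes such that any $u$, $u'$ in the same class satisfy, ${\forall p \geq 0}$:
\begin{equation}
    \sum_{|w| = p} |S_w(u) - S_w(u')| \leq 2 b^{-j(j-7)/2} \frac{(b j \tau)^p}{p!}.
\label{eq:classes}
\end{equation}
}
\end{lemma}

In other words, about $b^j$ bits describe a command with accuracy about $b^{-j^2/2}$.
The description uses all time scales together, with long words on long intervals and short words on short ones.
Truncating signatures on a single time grid gives only about $b^{-j^2/4}$ by the same estimates.
Detectability carries Lemma~\ref{lem:classes} over to arbitrarily long operation.

\begin{lemma} \label{lem:nets}
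{\itshape
Consider a FOS in $\F$ and let ${T_0 = \ln(4M)/\lambda}$.
For each integer ${i \geq 0}$ there is a set ${\N_i \subseteq \X_{iT_0}}$ of at most $\exp(E_i)$ points, with:
\begin{equation}
    E_i = C (i+1)^3 \exp \big( \sqrt{2 i \ln 2 \, \ln b} \big),
\label{eq:entropy}
\end{equation}
such that every point of $\X_{iT_0}$ is within $C 2^{-i}$ of $\N_i$.
}
\end{lemma}
\noindent All lemmas are proven in the Appendix.

\subsection{Construction of the Reduced Order Model}

We now turn these coverings into a differential equation.

\begin{theorem} \label{thm:ROM}
{\itshape
Consider a FOS in $\F$ and ${0 < B \leq 1/\e}$.
There exist a linear map ${P : \R^N \to \R^n}$ whose first components are $y$, smooth ROM dynamics $f$, $g$, and a smooth map ${D : \R^n \to \R^N}$ such that:
\begin{equation}
    n \leq C \ln^3(1/B) \exp \big( \sqrt{2 \ln(m+1) \ln(1/B)} \big),
\label{eq:order}
\end{equation}
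and for all ${t \geq 0}$, ${X \in \X_t}$ and ${u \in \U}$:
\begin{equation}
    \|d\| + \|X - D(P(X))\| \leq A \e^{-\lambda_1 t} + B,
\label{eq:discrepancy}
\end{equation}
where ${A = C \sqrt{N}}$ and ${\lambda_1 = \ln 2 / T_0}$.
The functions $f$, $g$ are bounded by $C$, and $f$, $g$, $D$ are globally $C$-Lipschitz.
}
\end{theorem}

\begin{proof}
Fix an integer ${\ell \geq 0}$ and let ${\N = \N_0 \cup \cdots \cup \N_\ell}$.
Let $\Psi$ range over the identity map and ${F_0, \ldots, F_m}$.
These maps are $8M$-Lipschitz on the real points within $1/2$ of $\X$: use Cauchy's estimate for points at most $1/4$ apart, and ${\|F_i\| \leq M}$ otherwise.

Let $V_0$ consist of the vectors ${\Psi(X) - \Psi(X')}$ and $F_i(X)$ with ${X, X' \in \N}$.
For ${p \geq 1}$, let $V_p$ consist of the vectors ${\Psi(X) - \Psi(X')}$ with ${X \in \N_{\ell+p}}$ and ${X' \in \N_{\ell+p-1}}$.
By~(\ref{eq:entropy}), ${E_{\ell+p} \leq C 2^p E_\ell}$, so $V_p$ has at most $\exp(C 2^p E_\ell)$ elements.

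Let ${Q \in \R^{r \times N}}$ have independent centered Gaussian entries of variance $1/r$.
For fixed $v$ and ${\sigma > 0}$, the events ${\|Qv\| > (1+\sigma)\|v\|}$ and ${\|Qv\| < \|v\|/2}$ have probabilities at most $\e^{-r\sigma^2/2}$ and $\e^{-r/4}$, by the standard chi-square tail bounds.
The squared Frobenius norm of $Q$ has mean $N$, so ${\|Q\| > 2\sqrt{N}}$ has probability at most $1/4$.
Take ${\sigma = 2^{p/2}}$ on $V_p$, and ${r = \lceil C E_\ell \rceil}$ with $C$ large.
A union bound then provides a matrix with ${\|Q\| \leq 2\sqrt{N}}$ and:
\begin{align}
\begin{split}
    \|Qv\| & \geq \|v\|/2, \qquad \ \ \forall v \in V_0, \\
    \|Qv\| & \leq 2^{1+p/2} \|v\|, \ \ \forall v \in V_p, \ \forall p \geq 0.
\end{split}
\label{eq:projection}
\end{align}

Set ${P(X) = (y, QX)}$ and ${n = n_0 + r}$.
By~(\ref{eq:projection}), the maps ${P(X) \mapsto X}$ and ${P(X) \mapsto P(F_i(X))}$, ${X \in \N}$, are well defined and $C$-Lipschitz, and the latter are bounded by $C$.
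Kirszbraun's theorem extends them to $\R^n$ with the same Lipschitz constants, and projecting the latter onto a ball preserves their bound.
Mollify the extensions so that their values change by at most $2^{-\ell}$, and call the results $D$ and $f_i$.
Define:
\begin{equation}
    f(x) + g(x) u = \sum_{i=0}^{m} a_i(u) f_i(x).
\end{equation}

Now let ${X \in \X_t}$ and ${i_t = \lfloor t/T_0 \rfloor}$.
For each ${i \leq i_t}$, Lemma~\ref{lem:nets} gives ${X_i \in \N_i}$ with ${\|X - X_i\| \leq C 2^{-i}}$.
Let ${X_* = X_{\min\{i_t,\ell\}} \in \N}$.
We use $\|Q\|$ for the step from $X$ to $X_{i_t}$, and~(\ref{eq:projection}) for the steps from $X_{i_t}$ down to $X_*$:
\begin{align}
\begin{split}
    \|P(\Psi(X)) & - P(\Psi(X_*))\| \\
    & \leq C \sqrt{N} 2^{-i_t} + C \sum_{p \geq 1} 2^{p/2} 2^{-\ell-p} \\
    & \leq C \sqrt{N} \e^{-\lambda_1 t} + C 2^{-\ell}.
\end{split}
\label{eq:chain}
\end{align}
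The last bound also holds for ${\|X - X_*\|}$.
At $X_*$, the left-hand side of~(\ref{eq:discrepancy}) is at most $C 2^{-\ell}$ by construction.
Since $f_i$ and $D$ are $C$-Lipschitz, at $X$ it is at most ${C \sqrt{N} \e^{-\lambda_1 t} + C_0 2^{-\ell}}$, with $C_0$ independent of $\ell$.
The least $\ell$ with ${C_0 2^{-\ell} \leq B}$ gives~(\ref{eq:order}) and~(\ref{eq:discrepancy}).
\end{proof}

\begin{remark}
After squaring,~(\ref{eq:discrepancy}) has the form of~\cite[Assumption~3]{molnar2023}.
Here it holds along every solution in $\X$, however fast a safety filter changes the command.
The dimension $N$ enters only through $A$, and the transient falls below $B$ at time:
\begin{equation}
    t_* = \ln(A/B)/\lambda_1 \leq C \ln(N/B).
\end{equation}
The theorem bounds the order and the Lipschitz constants of the ROM.
It does not say that $f$, $g$ and $D$ are cheap to compute or to evaluate.
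\end{remark}

\section{SAFETY AND THE OPTIMAL ORDER}
\label{sec:safety}

The ROM of Theorem~\ref{thm:ROM} was built without reference to a safe set.
We first show that it serves all Lipschitz safety specifications compatible with $\X$, and then that its order cannot be substantially reduced.

\subsection{Backup Set Method with the Reduced Order Model}

Consider the safe set ${\C = \{X : h(X) \geq 0\}}$, a backup set ${\{X : \hb(X) \geq 0\} \subseteq \C}$, and a horizon ${T > 0}$.

\begin{assumption} \label{as:backup}
The functions ${h, \hb : \R^N \to \R}$ and the backup controller ${\kb : \R^N \to \U}$ are $M$-Lipschitz, and $\kb$ keeps the backup set forward invariant along~(\ref{eq:FOS}).
A solution that starts in $\X$ stays in $\X$ on every interval $[0,t]$ on which it stays in $\C$.
\end{assumption}
\noindent The second sentence holds, for instance, if ${\C \subseteq \X}$.

A {\em maneuver} $\kappa$ is either a command signal on $[0,T]$ or an $M$-Lipschitz feedback ${\R^N \to \U}$.
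Its {\em margin} is:
\begin{equation}
    H_\kappa(X) = \min \Big\{ \min_{\theta \in [0,T]} h(X(\theta)), \ \hb(X(T)) \Big\},
\end{equation}
where $X(\theta)$ is the solution from $X$ under $\kappa$.
The backup set method applied to the FOS itself produces the set ${\CI = \{X : H_{\kb}(X) \geq 0\} \subseteq \C}$, which $\kb$ keeps forward invariant~\cite{gurriet2020}.
The {\em predicted margin} $\hat{H}_\kappa(x)$ is defined in the same way from the ROM solution that starts at $x$, with $h$, $\hb$ and any feedback evaluated at $D(x(\theta))$.
We write ${r^+ = \max\{r,0\}}$.

\begin{theorem} \label{thm:safety}
{\itshape
Consider a FOS in $\F$, the ROM of Theorem~\ref{thm:ROM}, and Assumption~\ref{as:backup}.
Let ${\varepsilon = C_T B}$, where $C_T$ is a suitable constant that depends only on $\F$ and $T$.
Then every maneuver $\kappa$ satisfies:
\begin{equation}
    \big| H_\kappa(X)^+ - \hat{H}_\kappa(P(X))^+ \big| \leq \varepsilon, \quad \forall X \in \X_{t_*}.
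\label{eq:margins}
\end{equation}
Moreover, for any locally Lipschitz desired controller ${\kd : \R^N \to \U}$, the controller:
\begin{align}
\begin{split}
    k(X) & = \kb(X) + \mu(P(X)) \big( \kd(X) - \kb(X) \big), \\
    \mu(x) & = \min \big\{ 1, (\hat{H}_{\kb}(x)/\varepsilon - 2)^+ \big\},
\end{split}
\label{eq:filter}
\end{align}
is locally Lipschitz, takes values in $\U$, and keeps ${\CI \cap \X_{t_*}}$ forward invariant along~(\ref{eq:FOS}).
On this set, ${k = \kd}$ wherever ${H_{\kb} \geq 4\varepsilon}$.
}
\end{theorem}

\begin{proof}
Let $X(\theta)$ and $x(\theta)$ be the solutions under $\kappa$ from ${X \in \X_{t_*}}$ and from $P(X)$, and let ${\rho = \|x - P(X)\|}$ along them.
As long as $X(\theta)$ stays in $\X$,~(\ref{eq:discrepancy}) gives ${\|d\| \leq 2B}$ and ${\|D(x) - X\| \leq C\rho + 2B}$.
The two commands thus differ by at most ${C(\rho + B)}$, and ${\dot{\rho} \leq C(\rho + B)}$ almost everywhere.
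By Gr\"onwall's inequality, the true and predicted values of $h$ and $\hb$ differ by at most ${\varepsilon = C_T B}$ during this time.

If ${H_\kappa(X) \geq 0}$, the solution stays in $\C$, hence in $\X$, on $[0,T]$, and~(\ref{eq:margins}) follows.
If ${H_\kappa(X) < 0}$, apply the estimate up to the first time at which ${h \leq 0}$, or up to $T$ if there is none.
It gives ${\hat{H}_\kappa(P(X)) \leq \varepsilon}$, and again~(\ref{eq:margins}) follows.

The ROM under ${\kb \circ D}$ is globally Lipschitz, so $\mu$ is Lipschitz and $k$ is locally Lipschitz.
Convexity gives ${k(X) \in \U}$.
Consider a closed-loop solution from ${\CI \cap \X_{t_*}}$, and suppose that the largest initial interval on which it stays in the closed set $\CI$ is $[0,t_1]$ with ${t_1 < \infty}$.
Then ${X(t_1) \in \X_{t_*}}$ by Assumption~\ref{as:backup}, and ${H_{\kb}(X(t_1)) = 0}$ by continuity.
By~(\ref{eq:margins}), the predicted margin at $t_1$ is at most $\varepsilon$, so ${k = \kb}$ near $X(t_1)$.
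Since $\kb$ keeps $\CI$ invariant, this contradicts the choice of $t_1$.
Finally, ${H_{\kb} \geq 4\varepsilon}$ implies ${\hat{H}_{\kb} \geq 3\varepsilon}$ and ${\mu = 1}$.
\end{proof}

\begin{remark}
By~(\ref{eq:margins}), the test ${\hat{H}_\kappa > \varepsilon}$ accepts only maneuvers that are safe for the FOS, and it accepts every maneuver whose true margin exceeds $2\varepsilon$.
This covers all command signals, including optimal ones.
Controller~(\ref{eq:filter}) reads the full state but simulates only the ROM, and it needs no robustness margin on the backup set.
A system that starts in ${\CI \cap \X}$ reaches ${\CI \cap \X_{t_*}}$ by applying $\kb$ for time $t_*$.
No wait is needed from ${\CI \cap \X_\infty}$.
\end{remark}

\subsection{Optimality of the Order}

For the lower bound we ask very little of a model.
It need not be a differential equation, and it only has to predict $y$ for one unit of time after all transients have passed.

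\begin{definition} \label{def:order}
A FOS is {\em $B$-predictable with order $n$} if there exist a continuous map ${P : \R^N \to \R^n}$ and an arbitrary map $\hat{y}$ such that:
\begin{equation}
    \big\| y(\theta) - \hat{y} \big( P(X(0)), u, \theta \big) \big\| \leq B
\end{equation}
for all ${\theta \in [0,1]}$, all command signals $u$, and all solutions with ${X(0) \in \X_\infty}$ that stay in $\X$ on $[0,\theta]$.
The {\em optimal order} $n_*(B)$ is the least $n$ for which every FOS in $\F$ has this property.
\end{definition}

We need a converse of Lemma~\ref{lem:classes}.
Let $\g_p$ be the real span of the nested commutators of $p$ of the variables ${\xi_0, \ldots, \xi_m}$, with repetitions allowed.
For ${Y = \sum_w Y_w \xi_w \in \g_p}$, let ${\|Y\|^2 = \sum_w Y_w^2}$.
Witt's formula~\cite{reutenauer1993} gives ${\dim \g_p \geq b^p/(2p)}$ for large $p$.

\begin{lemma} \label{lem:rich}
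{\itshape
For each integer ${s \geq 2}$ there is $C_s$, depending only on $m$ and $s$, with the following property.
Let ${L \equiv 1 \pmod s}$ be a positive integer and:
\begin{equation}
    \varepsilon_L = \exp \Big( -\frac{L^2}{2} \Big( \ln b + \frac{\ln 4}{s} \Big) - C_s L \Big).
\label{eq:epsL}
\end{equation}
Then there are commands $u_Y$ of duration at most $1$, indexed by ${Y \in \g_L}$ with ${\|Y\| \leq \varepsilon_L}$, such that:
\begin{equation}
    S(u_Y) = S(u_0) + Y + (\text{terms of degree} > L).
\label{eq:rich}
\end{equation}
They run through a fixed finite sequence of values from ${\{v_0, \ldots, v_m\}}$, with holding times continuous in $Y$.
}
\end{lemma}

The next example stores the signature of past commands in its state, and lets future commands read it out.

\begin{example}[Contracting bilinear system] \label{ex:hard}
Fix ${L \geq 2}$.
Let $X$ have coordinates $z_w$ for ${|w| \leq L}$ and $\bar{z}_w$ for ${|w| < L}$, with $\bar{z}_\emptyset$ listed first.
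For ${|w| = L}$, write ${\bar{z}_w = z_w}$.
With ${\beta = b+1}$, define for all ${|w| < L}$ and letters $i$:
\begin{align}
\begin{split}
    \dot{z}_\emptyset & = -\beta z_\emptyset + a_1(u), \\
    \dot{z}_{wi} & = -\beta z_{wi} + a_i(u) z_w, \\
    \dot{\bar{z}}_w & = -\beta \bar{z}_w + \textstyle\sum_{l=0}^m a_l(u) \bar{z}_{wl}.
\end{split}
\label{eq:hard}
\end{align}
This reads ${\dot{X} = -\beta X + \sum_i a_i(u) J_i X + a_1(u) e}$, where $e$ is a unit vector.
Each $J_i$ copies distinct coordinates to distinct coordinates, so ${\|J_i\| \leq 1}$, and ${J_i^{2L+1} = 0}$.
Hence the system contracts at rate $1$, and the closed unit ball $\X$ is invariant.
Assumptions~\ref{as:analytic} and~\ref{as:detectable} hold with ${M = 2(\beta+1)+1 = 2m+7}$ and ${\lambda = 1}$, for every $L$.
The origin is an equilibrium under $v_0$, so all states reachable from it lie in $\X_\infty$.
\end{example}

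\begin{theorem} \label{thm:optimal}
{\itshape
Consider the class $\F$ with ${n_0 \geq 1}$, ${M \geq 2m+7}$ and ${\lambda \leq 1}$.
Then:
\begin{equation}
    \lim_{B \to 0} \frac{\ln n_*(B)}{\sqrt{\ln(1/B)}} = \sqrt{2 \ln(m+1)}.
\end{equation}
}
\end{theorem}

\begin{proof}
On $\X_\infty$, the ROM of Theorem~\ref{thm:ROM} has ${\|d\| \leq B}$.
By Gr\"onwall's inequality it predicts $y$ on $[0,1]$ with error at most $CB$.
Applying this with $B/C$ gives the upper bound.

For the lower bound, fix $s$, take a large ${L \equiv 1 \pmod s}$, and consider Example~\ref{ex:hard}.
Let ${P : \R^N \to \R^n}$ be continuous with ${n < b^L/(4L)}$, so that ${2n < \dim \g_L}$.

First, we find two distinct states that $P$ confuses.
Let ${X^0 = 0}$, and let $X^1$ be reached from $0$ by holding $v_1$ for unit time.
Its $z_\emptyset$ coordinate is ${\zeta = (1 - \e^{-\beta})/\beta}$.
Let $X^\sigma(Y)$, ${\sigma \in \{0,1\}}$, be reached from $X^\sigma$ under $u_Y$.
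The map ${Y \mapsto \big( P(X^0(Y)), P(X^1(Y)) \big) \in \R^{2n}}$ is continuous on the sphere ${\|Y\| = \varepsilon_L}$.
By the Borsuk--Ulam theorem, some $Y$ on this sphere satisfies:
\begin{equation}
    P(X^\sigma(Y)) = P(X^\sigma(-Y)), \quad \sigma = 0, 1.
\label{eq:confused}
\end{equation}
Choose a word $w$ of length $L$ with ${|Y_w| \geq b^{-L/2} \varepsilon_L}$.

By~(\ref{eq:rich}), the duration ${\vartheta = \sum_i S_i(u_Y) \leq 1}$ does not depend on $Y$.
The difference of two solutions obeys~(\ref{eq:hard}) without the forcing term, so the $z_w$ coordinate of ${X^1(Y) - X^0(Y)}$ is:
\begin{equation}
    \e^{-\beta \vartheta} \!\! \sum_{w = w' w''} \!\! z_{w'}(X^1) S_{w''}(u_Y) = c_w + \e^{-\beta \vartheta} \zeta Y_w,
\end{equation}
with $c_w$ independent of $Y$.
Subtracting the same identity for $-Y$ shows that, for at least one $\sigma$, the vector ${\Delta = X^\sigma(Y) - X^\sigma(-Y)}$ has ${|z_w(\Delta)| \geq \e^{-\beta} \zeta |Y_w|}$.

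Second, we make this difference visible in $y$.
From both states $X^\sigma(\pm Y)$, apply ${v_{w_L}, \ldots, v_{w_1}}$ in this order, for times ${t_L, \ldots, t_1 \in [0,1/L]}$.
At ${\theta = t_1 + \cdots + t_L \leq 1}$, the first coordinates differ by ${\e^{-\beta\theta} \varphi(t_1, \ldots, t_L)}$, where:
\begin{equation}
    \varphi = \bar{z}_\emptyset \big( \e^{t_1 J_{w_1}} \cdots \e^{t_L J_{w_L}} \Delta \big).
\end{equation}
This polynomial has degree at most $2L$ in each variable, and its coefficient of ${t_1 \cdots t_L}$ is $z_w(\Delta)$.
By Markov's inequality, differentiating a polynomial of degree at most $2L$ on $[0,1/L]$ multiplies its maximum modulus by at most $8L^3$.
Applying this in each variable gives ${\max |\varphi| \geq (8L^3)^{-L} |z_w(\Delta)|}$.
Thus some command makes the two outputs differ by at least:
\begin{equation}
    \delta_L = \e^{-2\beta} \zeta \, (8L^3)^{-L} b^{-L/2} \varepsilon_L.
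\end{equation}
By~(\ref{eq:confused}), both receive the same prediction.
Therefore ${2B < \delta_L}$ implies ${n_*(B) \geq b^L/(4L)}$.

For fixed $s$,~(\ref{eq:epsL}) gives ${\ln(1/\delta_L) \sim (L^2/2)(\ln b + \ln 4/s)}$.
Taking the largest ${L \equiv 1 \pmod s}$ with ${2B < \delta_L}$, we obtain:
\begin{equation}
    \liminf_{B \to 0} \frac{\ln n_*(B)}{\sqrt{\ln(1/B)}} \geq \frac{\sqrt{2} \, \ln b}{\sqrt{\ln b + (\ln 4)/s}}.
\end{equation}
Letting ${s \to \infty}$ completes the proof.
\end{proof}

\begin{remark}
The proof produces two states, both reachable from rest, that have the same reduced state.
Under one and the same maneuver, a terminal constraint placed midway between the outcomes is met from one state and violated from the other, each by more than $B$.
The lower bound concerns models that predict arbitrary maneuvers, and it is a worst case over $\F$.
Particular systems may admit smaller models.
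For speed and yaw rate commands (${m = 2}$), the constant is ${\sqrt{2 \ln 3} \approx 1.48}$.
\end{remark}

The last example shows that the input bounds are essential for an order that is independent of $N$.

\begin{example}[Unbounded commands]
Let ${N \geq 3}$, and let $J_1$, $J_2$ be skew-symmetric matrices of norm at most $1$ that generate the Lie algebra $\mathfrak{so}(N)$; such pairs exist by~\cite{kuranishi1951}.
With the first unit vector $e_1$, consider on the unit ball:
\begin{equation}
    \dot{X} = -X + e_1 + (u_1 J_1 + u_2 J_2) X.
\end{equation}
For bounded $\U$, Theorem~\ref{thm:ROM} applies with constants independent of $N$.
For ${\U = \R^2}$, large and brief commands approximate any rotation, so every unit vector is a limit of states reachable from the equilibrium $e_1$.
If ${n < N}$, a continuous $P$ identifies two unit vectors $\pm X$ by the Borsuk--Ulam theorem, and a single command moves them arbitrarily close to $\pm e_1$.
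Hence no model of order ${n < N}$ whose predictions are continuous in the reduced state achieves an accuracy ${B < 1}$.
\end{example}

\section{CONCLUSIONS}
\label{sec:conclusions}

We determined the leading term of the logarithm of the worst-case model order for detectable analytic systems that are affine in bounded commands.
It depends only on the accuracy and the number of commands.
The models that attain it have a discrepancy that decays to any prescribed level under all commands, and after a transient they recover the backup margins of the full order system up to an error of that size.
Input bounds are usually an obstacle in safety-critical control, but here they are what makes the reduction possible.
It remains open whether models of this order can be computed efficiently, and what the corresponding law is for systems with impacts.

\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
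For ${\ell = 0, \ldots, j}$, divide $[0,\tau]$ into $b^\ell$ intervals of length ${\tau_\ell = \tau b^{-\ell}}$, called generation $\ell$.
For each interval $I$ of generation ${\ell \geq 1}$ and each word of length ${p < j - \ell}$, the number ${p! \, S_w(u|_I)/\tau_\ell^p}$ lies in $[-1,1]$ by~(\ref{eq:factorial}).
Record its cell in a partition of $[-1,1]$ into intervals of length ${\delta = b^{-j^2}}$.
At most $j b^j$ numbers are recorded, so there are at most $\exp(C j^3 b^j)$ records.
Commands with the same record form a class.

Let $u$, $u'$ be in the same class, and set ${R_\ell = b j \tau_\ell}$.
Let $\Delta_p(I)$ be the left-hand side of~(\ref{eq:classes}) for the restrictions to $I$.
Let $e_\ell$ be the least number with ${\Delta_p(I) \leq e_\ell R_\ell^p/p!}$ for all $p$ and all $I$ of generation $\ell$.
By~(\ref{eq:factorial}), ${e_\ell \leq 2}$.

For ${\ell \geq 1}$, define:
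\begin{equation}
    R' = R_{\ell-1} - b \tau_{\ell-1} = b (1 - 1/j) R_\ell \geq R_\ell,
\end{equation}
and consider $I$ of generation $\ell$.
If ${p < j - \ell}$, the record gives ${p! \, \Delta_p(I) \leq \delta (b\tau_\ell)^p \leq \delta R'^p}$.
If ${p \geq j - \ell}$, then ${(1-1/j)^{-j} \leq 4}$ gives:
\begin{equation}
    p! \, \Delta_p(I) \leq e_\ell (R_\ell/R')^{j-\ell} R'^p \leq 4 b^{-(j-\ell)} e_\ell R'^p.
\end{equation}
By Chen's identity, the signature difference on an interval of generation ${\ell-1}$ telescopes into $b$ terms.
Each term is the difference on one subinterval, multiplied on the left and right by signatures of total duration at most $\tau_{\ell-1}$.
By~(\ref{eq:factorial}) and the binomial theorem, this multiplication replaces $R'$ in the bounds by at most ${R' + b\tau_{\ell-1} = R_{\ell-1}}$.
Hence:
\begin{equation}
    e_{\ell-1} \leq b \max \big\{ \delta, \ 4 b^{-(j-\ell)} e_\ell \big\}.
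\end{equation}
Induction on $r$ gives ${e_{j-r} \leq 2 (4b)^r b^{-r(r-1)/2}}$ for ${r \leq j}$, since the second entry of the maximum exceeds $\delta$ when this bound is substituted.
With ${r = j}$ and ${4b \leq b^3}$, we get~(\ref{eq:classes}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nets}]
For $i$ below any fixed constant a single point suffices, so let $i$ be large.
As noted in the proof of Theorem~\ref{thm:ROM}, Cauchy's estimate makes~(\ref{eq:FOS}) Lipschitz with constant ${L_F = 8bM}$ within distance $1/2$ of $\X$.
Set:
\begin{equation}
    j = \big\lceil \sqrt{2 i \ln 2/\ln b} \, \big\rceil + 9, \quad \tau = T_0/(c_0 j),
\end{equation}
where the integer constant $c_0$ is so large that ${4 \e M b j \tau \leq 1}$ and ${M \tau L_F \e^{L_F T_0} \leq 1/4}$.
Near $\X$, solutions move less than $1/4$ in time $\tau$.

We first consider one step of length $\tau$.
Let ${\mathcal{L}_l \psi = (\nabla \psi) F_l}$ and ${F_w = \mathcal{L}_{w_1} \cdots \mathcal{L}_{w_p} {\rm id}}$.
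Apply Cauchy's estimate along complex lines, shrinking the neighborhood of $\X$ by $1/(2p)$ for each derivative.
Within distance $1/2$ of $\X$, this gives:
\begin{equation}
    \|F_w\| \leq (2pM)^p \leq p! \, (2 \e M)^p, \quad |w| = p \geq 1.
\label{eq:cauchy}
\end{equation}
Iterating the fundamental theorem of calculus from ${X(0) \in \X}$ yields the Chen--Fliess series ${X(\tau) = \sum_w S_w(u) F_w(X(0))}$, because the remainder of order $p$ is at most ${(2 \e M b \tau)^p \to 0}$.
By~(\ref{eq:classes}) and~(\ref{eq:cauchy}), two commands of the same class take a point of $\X$ to endpoints whose distance is at most:
\begin{equation}
    2 b^{-j(j-7)/2} \sum_{p \geq 1} 2^{-p} \leq 2^{1-i} b^{-j} \leq 2^{1-i}/j.
\label{eq:onestep}
\end{equation}
Here we used ${j(j-7)/2 \geq (j-9)^2/2 + j}$.

Next, consider solutions that stay in $\X$ on $[0,iT_0]$.
This interval consists of $i$ windows of length $T_0$, each with $c_0 j$ steps.
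Partition the values of $y$ on $\X$ into at most $(C 2^i)^{n_0}$ cells of diameter at most $2^{-i}$.
The {\em type} of a solution lists, for every step, the class of the command and the cell of $y$ at the start of the step.
The logarithm of the number of types is at most ${i c_0 j (C j^3 b^j + Ci) \leq C i^3 b^j \leq E_i}$.

Let $X$, $X'$ have the same type, and let $\rho$ be their distance at the start of a window.
Let $\tilde{X}$ start the window at $X'$ and follow the command of $X$.
By~(\ref{eq:onestep}), each step multiplies ${\|\tilde{X} - X'\|}$ by at most $\e^{L_F \tau}$ and adds at most $2^{1-i}/j$.
By induction over the steps, ${\|\tilde{X} - X'\| \leq C 2^{-i} \leq 1/4}$ at all grid times of the window, and $\tilde{X}$ stays within $1/2$ of $\X$.

The derivative of ${X - \tilde{X}}$ is at most $L_F \e^{L_F T_0} \rho$ in norm.
Since the cells of $y$ and $y'$ agree at the start of each step, throughout the window we have:
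\begin{equation}
    \|y - \tilde{y}\| \leq C 2^{-i} + \tau L_F \e^{L_F T_0} \rho.
\end{equation}
Apply Assumption~\ref{as:detectable} to $X$ and $\tilde{X}$, with ${M \e^{-\lambda T_0} = 1/4}$.
It follows that ${\|X - X'\| \leq \rho/2 + C 2^{-i}}$ at the end of the window.
The initial distance is at most $M$, so after $i$ windows it is at most $C 2^{-i}$.
One endpoint for each type forms $\N_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
We raise the degree by $s$ at a time, concatenating faster copies of the previous commands so that their lower degree effects cancel.
Such recursions are familiar from the Solovay--Kitaev construction~\cite{dawson2006}.
Here commands cannot be run backward, and the sharp constant allows only $O(b^s)$ copies per stage.
We use complex coefficients and discard all degrees above $L$.
In this proof, $C$ and $c$ depend only on $m$ and $s$.

{\em Step 1: Norms.}
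Let ${\ad_w V = [\xi_{w_1}, [\ldots, [\xi_{w_r}, V] \ldots]]}$, and let ${\ad_\pi = \sum_w \pi_w \ad_w}$ for a series ${\pi = \sum_w \pi_w \xi_w}$.
Then ${\ad_\pi V = [\pi, V]}$ if $\pi$ is a Lie element, and ${\ad_\pi V = \pi V \pi^{-1}}$ if $\pi$ is a product of exponentials of Lie elements.

Give $\g_1$ the Euclidean norm $|\cdot|$, and give $\g_{p+1}$ the quotient Hilbert norm:
\begin{equation}
    |V|^2 = \min \Big\{ \sum_i |V^i|^2 : V = \sum_i [\xi_i, V^i], \ V^i \in \g_p \Big\}.
\label{eq:quotient}
\end{equation}
For a Lie element $V$ with components ${V_p \in \g_p}$ and a series $\pi$, let ${\|V\|_R = \sum_p R^p |V_p|}$ and ${\|\pi\|_{1,R} = \sum_w R^{|w|} |\pi_w|}$.
The latter norm is submultiplicative, and induction in~(\ref{eq:quotient}) gives:
\begin{equation}
    \|\ad_\pi V\|_R \leq \|\pi\|_{1,R} \|V\|_R, \quad \|V\|_{1,R} \leq \|V\|_{2\sqrt{b}R}.
\label{eq:norms}
\end{equation}
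The minimizer in~(\ref{eq:quotient}) is linear in $V$, and real for real $V$.
Iterating it and using the Cauchy--Schwarz inequality, every ${Z \in \mathfrak{h} = \g_p \oplus \cdots \oplus \g_{p+s}}$ has a decomposition:
\begin{equation}
    Z = \!\sum_{|w| \leq s}\! \ad_w Z^w, \quad \sum_{|w| \leq s}\! R^{|w|} \|Z^w\|_R \leq b^{s/2} \|Z\|_R,
\label{eq:decomposition}
\end{equation}
where ${Z^w \in \g_p}$ depends linearly on $Z$ and is real for real $Z$.
The radius ${R \leq 1}$ is fixed below in terms of $m$ and $s$.

{\em Step 2: The inductive statement.}
For ${0 < \epsilon \leq 1}$, a {\em $(p,\epsilon)$-family} is a finite product ${W(Y) = \prod_l \exp(t_l(Y) \xi_{i_l})}$ with $t_l$ holomorphic on ${\{Y \in \g_p : \|Y\|_R < \epsilon\}}$, such that for real $Y$ the $t_l$ are real and nonnegative with sum at most $1$, and:
\begin{equation}
    W(Y) = \exp \big( Y + \Xi(Y) \big) W(0), \quad \|\Xi(Y)\|_R \leq \|Y\|_R,
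\end{equation}
where the Lie element $\Xi(Y)$ has only degrees above $p$.
Let ${q = 4b^s}$.
In Steps 3--6 we show that, if ${p + s \leq L}$, a $(p,\epsilon)$-family yields a ${(p+s, c q^{-p} \epsilon)}$-family.

{\em Step 3: Speeding up.}
Let $\tilde{W}(Y)$ be $W(q^p Y)$ with all times divided by $q$, defined for ${\|Y\|_R < \tilde{\epsilon} = q^{-p} \epsilon}$.
Dividing the times by $q$ multiplies terms of degree $r$ by $q^{-r}$.
Hence ${\tilde{W}(Y) = \exp(Y + \tilde{\Xi}(Y)) W_0}$ with ${W_0 = \tilde{W}(0)}$ and:
\begin{align}
\begin{split}
    \|\tilde{\Xi}(Y)\|_R & \leq \|Y\|_R/q, \\
    \|Y + \tilde{\Xi}(Y)\|_{1,R} & \leq \|Y + \tilde{\Xi}(Y)\|_{qR} \leq 2 \|Y\|_R/\tilde{\epsilon}.
\end{split}
\label{eq:fast}
\end{align}
The second line uses~(\ref{eq:norms}), ${q \geq 2\sqrt{b}}$ and ${q^p \leq 1/\tilde{\epsilon}}$.
Let $\Lambda$ be the derivative of $\tilde{\Xi}$ at $0$.
Its operator norm is at most $1/q$, and the Schwarz lemma gives:
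\begin{equation}
    \|\tilde{\Xi}(Y) - \Lambda Y\|_R \leq \|Y\|_R^2/\tilde{\epsilon}.
\label{eq:schwarz}
\end{equation}

{\em Step 4: Connecting the copies.}
The algebra of series modulo degrees above $s$ has dimension ${\nu = 1 + b + \cdots + b^s \leq q/2}$.
It is spanned by the products ${\prod_l \exp(t_l \xi_{w_l})}$ with ${t_l \geq 0}$ and ${\sum_l t_l \leq 1/q}$, since $\xi_w$ is a mixed derivative of such a product.
Fix a finite spanning set of these products, called connectors.

Left multiplication by a series with constant term $1$ is invertible.
We can therefore choose connectors ${\gamma_1, \ldots, \gamma_\nu}$ one at a time so that the products:
\begin{equation}
    \pi_j = \gamma_1 W_0 \gamma_2 W_0 \cdots W_0 \gamma_j, \quad j = 1, \ldots, \nu,
\end{equation}
form a basis of this algebra.
Among the finitely many choices, take one whose determinant has the largest modulus.
This modulus is a continuous positive function of the truncation of $W_0$, on the compact set of truncated series with constant term $1$ and ${\|W_0\|_{1,1} \leq \e}$.
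It is thus bounded below by a constant.
Each $\pi_j$ has duration at most $1$, so ${\|\pi_j^{\pm 1}\|_{1,1} \leq \e}$.
By Cramer's rule there are real numbers ${|\alpha_{jw}| \leq C}$ such that, for ${|w| \leq s}$:
\begin{equation}
    \sum_j \alpha_{jw} \pi_j = \xi_w + \rho^w, \quad \|\rho^w\|_{1,R} \leq C_1 R^{s+1},
\label{eq:dual}
\end{equation}
where $\rho^w$ has only degrees above $s$.
The constant $C_1$ depends only on $m$ and $s$, and not on $R$.

{\em Step 5: The concatenation.}
For ${Z \in \mathfrak{h}}$, put ${Y_j = \sum_w \alpha_{jw} Z^w \in \g_p}$ and:
\begin{equation}
    W'(Z) = \gamma_1 \tilde{W}(Y_1) \cdots \gamma_\nu \tilde{W}(Y_\nu).
\end{equation}
For small real $Z$, its duration is at most ${2\nu/q \leq 1}$.
Moving the constant factors to the right gives ${W'(Z) = \e^{\Theta(Z)} W'(0)}$, where:
\begin{equation}
    \e^{\Theta(Z)} = \e^{\Omega_1} \cdots \e^{\Omega_\nu}, \quad \Omega_j = \ad_{\pi_j} \big( Y_j + \tilde{\Xi}(Y_j) \big).
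\end{equation}
The Lie element $\Theta(Z)$ has only degrees $p$ and above.
By~(\ref{eq:dual}), its linear part is:
\begin{equation}
    \Theta_1 Z = \sum_{|w| \leq s} (\ad_w + \ad_{\rho^w}) (Z^w + \Lambda Z^w).
\end{equation}
From~(\ref{eq:norms}) and~(\ref{eq:decomposition}) we get:
\begin{equation}
    \|\Theta_1 Z - Z\|_R \leq (1/q + 2 C_1 R) \, b^{s/2} \|Z\|_R \leq \|Z\|_R/6,
\label{eq:linearpart}
\end{equation}
for small $R$, because ${b^{s/2}/q \leq 1/8}$.
We now fix $R$ so that~(\ref{eq:linearpart}) holds and ${(\e^R - 1)\sqrt{b} \leq 1/2}$.

With $R$ fixed, ${\|Y_j\|_R \leq C \|Z\|_R}$, so $\Theta$ is holomorphic for ${\|Z\|_R < c\tilde{\epsilon}}$.
By~(\ref{eq:norms}) and~(\ref{eq:fast}), ${\|\Omega_j\|_R \leq C \|Z\|_R}$ and:
\begin{equation}
    \|[\Omega_j, V]\|_R \leq \|\Omega_j\|_{1,R} \|V\|_R \leq C \frac{\|Z\|_R}{\tilde{\epsilon}} \|V\|_R.
\end{equation}
In Dynkin's form of the Baker--Campbell--Hausdorff formula, the term of order $r$ in $\Theta$ is a combination of right-nested brackets of $r$ of the $\Omega_j$.
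The moduli of its coefficients sum to at most the coefficient of $t^r$ in ${-\ln(2 - \e^{\nu t})}$, which is at most $C^r$.
Summing over ${r \geq 2}$ and using~(\ref{eq:schwarz}) for ${r = 1}$, we obtain ${\|\Theta(Z) - \Theta_1 Z\|_R \leq C \|Z\|_R^2/\tilde{\epsilon}}$ when $c$ is small.
After decreasing $c$ again:
\begin{equation}
    \|\Theta(Z) - Z\|_R \leq \|Z\|_R/4 \quad \text{for} \ \|Z\|_R < r_0 = c\tilde{\epsilon}.
\label{eq:nearidentity}
\end{equation}

{\em Step 6: Canceling the lower degrees.}
Let $\Gamma(Z)$ be the component of ${\Theta(Z) - Z}$ in $\mathfrak{h}$.
By~(\ref{eq:nearidentity}) and Cauchy's estimate, $\Gamma$ is $1/2$-Lipschitz on the closed ball of radius $r_0/2$.
For ${Y \in \g_{p+s}}$ with ${\|Y\|_R < r_0/4}$, the map ${Z \mapsto Y - \Gamma(Z)}$ is a contraction of that ball.
Its fixed point $Z(Y)$ is a uniform limit of iterates, so it is holomorphic in $Y$ and real for real $Y$.
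Also ${\|Z(Y)\|_R \leq (4/3)\|Y\|_R}$.

The component of $\Theta(Z(Y))$ in $\mathfrak{h}$ is exactly $Y$.
By~(\ref{eq:nearidentity}), its part of degree above ${p+s}$ has norm at most ${\|Z(Y)\|_R/4 \leq \|Y\|_R}$.
Thus $W'(Z(Y))$ is a ${(p+s, r_0/4)}$-family, as claimed in Step~2.

{\em Step 7: Start and end of the induction.}
For ${Y = \sum_i Y_i \xi_i \in \g_1}$, let:
\begin{equation}
    W(Y) = \prod_{i=0}^{m} \e^{(1/(2b) + Y_i) \xi_i} = \Big( \prod_{i=0}^{m} \e^{Y_i \ad_{\pi_i} \xi_i} \Big) W(0),
\end{equation}
where now ${\pi_i = \prod_{l < i} \e^{\xi_l/(2b)}}$.
The logarithm of $W(Y) W(0)^{-1}$ has component $Y$ in degree $1$.
Its linear part differs from $Y$ by at most ${(\e^R - 1)\sqrt{b} \, \|Y\|_R \leq \|Y\|_R/2}$.
The rest is at most $C \|Y\|_R^2$ for small $Y$, as in Step~5.
Hence $W$ is a $(1,c)$-family.

For ${L = 1 + ls}$, applying Step~2 $l$ times gives an $(L,\epsilon)$-family with:
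\begin{equation}
    \epsilon \geq c^{l+1} q^{-\sum_{t=0}^{l-1} (1+ts)} \geq c^{l+1} q^{-L - L^2/(2s)}.
\end{equation}
Since ${(\ln q)/s = \ln b + (\ln 4)/s}$, this exceeds $\varepsilon_L$ for suitable $C_s$.
With degrees above $L$ discarded, the family satisfies ${W(Y) = \e^Y W(0) = W(0) + Y}$, which is~(\ref{eq:rich}).
Finally, the Dynkin--Specht--Wever identity~\cite{reutenauer1993} states that ${L Y = \sum_w Y_w \ad_{w_1 \ldots w_{L-1}} \xi_{w_L}}$ for ${Y \in \g_L}$.
It gives ${\|Y\|_R \leq |Y| \leq \|Y\|}$, so the family is defined whenever ${\|Y\| \leq \varepsilon_L}$.
\end{proof}

\end{document}
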